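# A Short Proof that Multiplicative Weights Updates Converge to the Boundary in Graphical Constant-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheung (NeurIPS 2018) proved that in a graphical constant-sum game with a fully-mixed Nash Equilibrium (NE), Multiplicative Weights (MW) updates with constant step-sizes converge to the boundary of the state space, unless they start at a NE. We give a short proof, which applies one identity twice. The first application, to the players' own time average, shows that any fully-mixed limit point is a NE. The second, to the limit point, shows that it equals the starting point. The proof does not estimate the growth of any potential function. It works for all positive step-sizes, and it does not need a fully-mixed NE to exist. The same identity yields stronger forms of Cheung's regret lower bound and of his theorem on fluctuating densities.

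## 1 Introduction

A basic question about a Nash Equilibrium (NE) is whether players who follow a simple learning rule will reach it. For Multiplicative Weights (MW) updates in constant-sum games, the answer depends on what is measured. With small step-sizes, the time average of play becomes an approximate NE [9, 4], but the play itself moves away from every fully-mixed NE.

The main theorem of Cheung [6, Theorem 5] makes this precise. Suppose that a graphical constant-sum game with payoffs in $[-1,1]$ has a fully-mixed NE, and that each player has a constant step-size of at most $1/4$. Then from every fully-mixed starting point which is not a NE, the smallest probability density tends to zero. Bailey and Piliouras [2] obtained this result independently. They also treat other regularizers, some decreasing step-sizes and, by a separate argument, zero-sum games with no fully-mixed NE.

Both papers fix a fully-mixed NE and bound from below the growth of the Kullback–Leibler (KL) divergence from it. In [6], this takes three steps:

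1. Compare each increment of the divergence with a variance, by second-order estimates which use the bound on the step-size.
2. Show that the variance stays above a positive constant as long as the divergence is bounded. This requires keeping the dynamic away from all NE.
3. Deduce that the divergence tends to infinity, and convert this into a bound on the smallest density.

Later work [3, 15] explains the monotonicity of the divergence by a short convexity argument. Monotonicity alone, however, does not show that the divergence is unbounded.

In this paper, we avoid all three steps. When the dynamic leaves a point and later comes back near it, we measure the divergence from *the average of the play in between*. The change in this divergence is exactly the sum of the divergences between consecutive iterates (Lemma 1). So if the return is close, every step along the way was tiny, and hence a fully-mixed limit point must be a NE. The same identity then shows that this NE was the starting point (Theorem 2). The only inequality we use is that the KL divergence between distinct distributions is positive. Games with no fully-mixed NE, with one, or with a continuum of them are handled by the same few lines.

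The proof is complete by the end of Section 3. Sections 4 and 5 recover the other two theorems proved in [6] from the same identity. The regret lower bound improves from $\Omega(1/T)$ to $\omega(1/T)$. The fluctuation theorem extends from two-person games to graphical constant-sum games, as asked in [6, Section 6].

**Continuous vs. Discrete Dynamics.** Under Replicator Dynamics (RD), the continuous-time counterpart of MW updates, the divergence from a fully-mixed NE is conserved. This leads to permanence and Poincaré recurrence [14, 13]. The right-hand side of Lemma 1 is the exact amount by which discretization breaks this conservation law.

**Other Related Work.** The ingredients of our proof are classical.

- The one-step calculation is the three-point identity of Chen and Teboulle [5]. The NE case of Lemma 1 is the equality form of the monotonicity in [2, 6, 3, 15].
- Averaging an orbit and using the linearity of payoffs is standard both for RD [12] and in regret analysis [9, 4].
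- Measuring the divergence from a limit point is the usual last step in convergence proofs for proximal methods, e.g., [8]. Here the monotonicity runs in the opposite direction.

What we have not seen elsewhere is the use of the average between two returns as the reference point, in place of a NE.

For zero-sum dynamics whose update factor is linear in the payoff, convergence to the boundary goes back to Akin and Losert [1] and Ganikhodzhaev [10]. Cheung and Piliouras [7] study MW updates near the boundary by volume analysis.

## 2 Preliminary

**Games and Nash Equilibrium.** There are $m$ players, and Player $i$ has a finite strategy set $S_i$. A **profile** $\mathbf{x}=(\mathbf{x}_1,\dots,\mathbf{x}_m)$ consists of one probability distribution $\mathbf{x}_i$ on each $S_i$. Its entries $x_{ij}$ are called **densities**. A profile is **fully mixed** if all its densities are positive, and otherwise it lies on the **boundary**. We write $\langle\mathbf{a},\mathbf{b}\rangle=\sum_{i,j}a_{ij}b_{ij}$.

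In a **graphical constant-sum game**, the players are the vertices of a graph. Each edge $\{i,\ell\}$ carries payoff matrices $\mathbf{A}^{i\ell}$ and $\mathbf{A}^{\ell i}$ such that $A^{i\ell}_{jk}+A^{\ell i}_{kj}$ is a constant depending only on the edge. The payoff to strategy $j$ of Player $i$ is
$$u_{ij}(\mathbf{x})=\sum_{\ell\text{ adjacent to }i}(\mathbf{A}^{i\ell}\mathbf{x}_\ell)_j .$$
The map $\mathbf{u}=(u_{ij})$ is linear. If $C$ is the sum of the edge constants, then the total payoff of all players is
$$\langle\mathbf{x},\mathbf{u}(\mathbf{x})\rangle=C\qquad\text{for every profile }\mathbf{x}.\tag{1}$$

A profile $\mathbf{x}$ is a **NE** if each $\mathbf{x}_i$ is supported on the strategies $j$ which maximize $u_{ij}(\mathbf{x})$. Thus a fully-mixed $\mathbf{x}$ is a NE if and only if, for each $i$, the payoff $u_{ij}(\mathbf{x})$ does not depend on $j$.

**Multiplicative Weights Updates.** Fix any step-sizes $\varepsilon_1,\dots,\varepsilon_m>0$. The MW updates start at a fully-mixed profile $\mathbf{x}(0)$ and follow $\mathbf{x}(t+1)=\mathbf{x}(t)^+$, where
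$$x^+_{ij}=\frac{x_{ij}\exp(\varepsilon_i u_{ij}(\mathbf{x}))}{\sum_{k\in S_i}x_{ik}\exp(\varepsilon_i u_{ik}(\mathbf{x}))}.$$
The map $\mathbf{x}\mapsto\mathbf{x}^+$ is continuous and keeps profiles fully mixed. By the previous paragraph, a fully-mixed $\mathbf{x}$ is a NE if and only if $\mathbf{x}^+=\mathbf{x}$.

**Divergence.** For a profile $\mathbf{q}$ and a fully-mixed profile $\mathbf{x}$, let
$$D(\mathbf{q},\mathbf{x})=\sum_{i,j}\frac{q_{ij}}{\varepsilon_i}\ln\frac{q_{ij}}{x_{ij}},$$
with $0\ln 0=0$. This function is continuous, and it is a positive combination of KL divergences. By Gibbs' inequality, $D(\mathbf{q},\mathbf{x})\ge0$, with equality if and only if $\mathbf{q}=\mathbf{x}$.

## 3 Failure of Permanence and Poincaré Recurrence

We begin with the identity.

**Lemma 1.** *Let $0\le s<t$, and let $\bar{\mathbf{x}}$ be the average of $\mathbf{x}(s),\dots,\mathbf{x}(t-1)$. If $\mathbf{q}=\bar{\mathbf{x}}$, or if $\mathbf{q}$ is a fully-mixed NE, then*
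$$D(\mathbf{q},\mathbf{x}(t))-D(\mathbf{q},\mathbf{x}(s))=\sum_{\tau=s}^{t-1}D(\mathbf{x}(\tau),\mathbf{x}(\tau+1)).$$

*Proof.* Let $\mathbf{q}$ be any profile and let $\mathbf{x}$ be fully mixed. The update rule says that $\frac1{\varepsilon_i}\ln(x^+_{ij}/x_{ij})=u_{ij}(\mathbf{x})-c_i$, where $c_i$ does not depend on $j$. Multiply by $x_{ij}-q_{ij}$ and sum over $i,j$. Each $c_i$ cancels because $\sum_j(x_{ij}-q_{ij})=0$, and we get
$$D(\mathbf{q},\mathbf{x}^+)-D(\mathbf{q},\mathbf{x})-D(\mathbf{x},\mathbf{x}^+)=\langle\mathbf{x}-\mathbf{q},\mathbf{u}(\mathbf{x})\rangle=C-\langle\mathbf{q},\mathbf{u}(\mathbf{x})\rangle .$$
Sum this over $\mathbf{x}=\mathbf{x}(s),\dots,\mathbf{x}(t-1)$. Since $\mathbf{u}$ is linear,
$$D(\mathbf{q},\mathbf{x}(t))-D(\mathbf{q},\mathbf{x}(s))=\sum_{\tau=s}^{t-1}D(\mathbf{x}(\tau),\mathbf{x}(\tau+1))+(t-s)\big(C-\langle\mathbf{q},\mathbf{u}(\bar{\mathbf{x}})\rangle\big).\tag{2}$$

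If $\mathbf{q}=\bar{\mathbf{x}}$, the last term vanishes by (1). If $\mathbf{q}$ is a fully-mixed NE, then $u_{ij}(\mathbf{q})$ does not depend on $j$, so $\langle\bar{\mathbf{x}},\mathbf{u}(\mathbf{q})\rangle=\langle\mathbf{q},\mathbf{u}(\mathbf{q})\rangle=C$. Applying (1) to the midpoint of $\mathbf{q}$ and $\bar{\mathbf{x}}$ gives
$$4C=\langle\mathbf{q}+\bar{\mathbf{x}},\mathbf{u}(\mathbf{q})+\mathbf{u}(\bar{\mathbf{x}})\rangle=3C+\langle\mathbf{q},\mathbf{u}(\bar{\mathbf{x}})\rangle,$$
so the last term vanishes again. $\square$

**Theorem 2.** *In any graphical constant-sum game, let all players use MW updates with arbitrary positive constant step-sizes, from a fully-mixed starting point which is not a NE. Then*

(a) *$\min_{i,j}x_{ij}(t)\to0$ as $t\to\infty$, so every limit point of the dynamic lies on the boundary;*

(b) *every set which is bounded away from the boundary is visited only finitely often, so the dynamic is neither permanent nor Poincaré recurrent.*

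Theorem 2 is [6, Theorem 5], without the bound on the step-sizes and without the assumption that a fully-mixed NE exists. Part (b) is immediate from part (a).

*Proof.* If (a) fails, then for some $\delta>0$, infinitely many $\mathbf{x}(t)$ have all densities at least $\delta$. Hence $\mathbf{x}(t_r)\to\mathbf{p}$ for some times $t_1<t_2<\cdots$ and some fully-mixed $\mathbf{p}$.

First, apply Lemma 1 from time $t_r$ to time $t_{r+1}$, with $\mathbf{q}$ the average over this period. Keeping only the first term of the sum,
$$0\le D(\mathbf{x}(t_r),\mathbf{x}(t_r)^+)\le D(\mathbf{q},\mathbf{x}(t_{r+1}))-D(\mathbf{q},\mathbf{x}(t_r))=\sum_{i,j}\frac{q_{ij}}{\varepsilon_i}\ln\frac{x_{ij}(t_r)}{x_{ij}(t_{r+1})}.$$
The weights $q_{ij}$ depend on $r$ but lie in $[0,1]$, and each logarithm tends to $\ln(p_{ij}/p_{ij})=0$. Thus $D(\mathbf{p},\mathbf{p}^+)=0$, so $\mathbf{p}^+=\mathbf{p}$ and $\mathbf{p}$ is a fully-mixed NE.

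Second, apply Lemma 1 from time $0$ to time $t_r$, with $\mathbf{q}=\mathbf{p}$:
$$D(\mathbf{p},\mathbf{x}(0))\le D(\mathbf{p},\mathbf{x}(t_r))\to0 .$$
Thus $\mathbf{x}(0)=\mathbf{p}$ is a NE, a contradiction. $\square$

The proof uses only (1) and the linearity of $\mathbf{u}$. It therefore applies directly to separable zero-sum polymatrix games, without the transformation of [4].

It also avoids a delicate point in [6]. There, a band between two level sets of the divergence is said to be bounded away from all NE. This needs an adjustment when the fully-mixed NE is not unique (see Section 7).

## 4 Regret Lower Bound

The **regret** of Player $i$ at time $T$ is
$$R_i(T)=\frac1T\left[\max_{j\in S_i}\sum_{t=0}^{T-1}u_{ij}(\mathbf{x}(t))-\sum_{t=0}^{T-1}\sum_{k\in S_i}x_{ik}(t)\,u_{ik}(\mathbf{x}(t))\right].$$
Define the **gap** of a profile by
$$\Gamma(\mathbf{x})=\max_{\mathbf{q}}\langle\mathbf{q},\mathbf{u}(\mathbf{x})\rangle-C=\sum_i\max_{j\in S_i}u_{ij}(\mathbf{x})-C,$$
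where $\mathbf{q}$ ranges over all profiles. By (1), the gap is non-negative and vanishes exactly at the NE.

Let $\bar{\mathbf{x}}(T)$ be the average of $\mathbf{x}(0),\dots,\mathbf{x}(T-1)$, and let $L_T=\sum_{t=0}^{T-1}D(\mathbf{x}(t),\mathbf{x}(t+1))$. By (1) and (2),
$$T\sum_iR_i(T)=T\,\Gamma(\bar{\mathbf{x}}(T))=L_T+\max_{\mathbf{q}}\big[D(\mathbf{q},\mathbf{x}(0))-D(\mathbf{q},\mathbf{x}(T))\big].\tag{3}$$

**Theorem 3.** *In the setting of Theorem 2, if the game has a fully-mixed NE $\mathbf{x}^*$, then $T\cdot\max_iR_i(T)\to\infty$.*

In comparison, [6, Theorem 6] states that for all large $T$, some Player $i$ has regret at least $b_i/(\varepsilon_iT)$, where $b_i$ is an explicit constant depending on $|S_i|$ and $\mathbf{x}_i(0)$. Theorem 3 gives this for every choice of the constants.

*Proof.* Taking $\mathbf{q}=\mathbf{x}(T)$ in (3) gives $T\sum_iR_i(T)\ge L_T$. By Lemma 1,
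$$L_T=\sum_{i,j}\frac{x^*_{ij}}{\varepsilon_i}\ln\frac{x_{ij}(0)}{x_{ij}(T)}.$$
The coefficients are positive, and the logarithms are bounded below uniformly in $T$. The largest logarithm tends to infinity by Theorem 2, so $L_T\to\infty$. $\square$

## 5 Repeated Near-Extinction and Resurgence

In this section, $m\ge2$, every player has at least two strategies, and $u_{ij}(\mathbf{x})\in[-1,1]$ for all profiles. Let $\theta$ be the minimum of $\Gamma$ over the boundary. If the game has a unique NE which is fully mixed, then $\theta>0$, because $\Gamma$ is continuous and the boundary is compact.

**Theorem 4.** *In the setting of Theorem 2, suppose that the game has a unique NE which is fully mixed, and that $\sum_i\varepsilon_i<\theta$. Let $\kappa=\frac{\theta}{4(m-1)}$. Then*

(a) *every density satisfies $x_{ij}(t)\ge\kappa$ for infinitely many $t$;*

(b) *at least two densities satisfy $\liminf_{t\to\infty}x_{ij}(t)=0$.*

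For a two-person zero-sum game, $\theta$ equals the parameter $\theta(\mathcal{G})$ of [6] (see Section 7), and $\kappa=\theta/4$. So Theorem 4 contains [6, Theorem 10], which assumes $\varepsilon_i<\theta/7$ and has the threshold $\theta/7$.

*Proof.* Hoeffding's lemma [11] states that $\ln\mathbb{E}[e^{\lambda X}]-\lambda\,\mathbb{E}[X]\le\lambda^2/2$ for every real $\lambda$ and every random variable $X$ with values in $[-1,1]$. Hence
$$D(\mathbf{x},\mathbf{x}^+)=\sum_i\frac1{\varepsilon_i}\left[\ln\sum_jx_{ij}e^{\varepsilon_iu_{ij}(\mathbf{x})}-\varepsilon_i\sum_jx_{ij}u_{ij}(\mathbf{x})\right]\le\frac12\sum_i\varepsilon_i .$$
The maximum in (3) is at most the constant $\max_{\mathbf{q}}D(\mathbf{q},\mathbf{x}(0))$. Therefore every limit point $\mathbf{p}$ of $\bar{\mathbf{x}}(T)$ satisfies $\Gamma(\mathbf{p})\le\frac12\sum_i\varepsilon_i<\theta/2$.

Suppose that $x_{ij}(t)<\kappa$ for all large $t$. Then such a limit point has $p_{ij}\le\kappa$. Move the mass $p_{ij}$ to another strategy of Player $i$, obtaining a boundary profile $\mathbf{p}'$. The payoffs to the strategies of Player $i$ are unchanged, and the payoff to each strategy of any other player changes by at most $2\kappa$. Thus
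$$\theta\le\Gamma(\mathbf{p}')\le\Gamma(\mathbf{p})+2(m-1)\kappa<\theta,$$
a contradiction. This proves (a).

By Theorem 2, the smallest density tends to zero. Some fixed density is the smallest infinitely often, so it has lower limit zero. By (a), there are also infinitely many times at which it is not the smallest. Some second density is the smallest at infinitely many of those times, which proves (b). $\square$

## 6 Discussion and Some Open Problems

Convergence to the boundary follows from one identity, once the reference point of the divergence is allowed to depend on the trajectory. The argument leaves some questions unanswered.

- Theorems 2 and 3 give no rates. With a fully-mixed NE, both the approach to the boundary and the total regret are governed by $L_T$. What is its order of growth?
- Theorem 4 shows that all densities resurge, but only that two of them come close to extinction. It does not settle the question in [6] of which densities do so in a two-person game.
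- We have treated only MW updates with constant step-sizes. Is there an equally short proof for the other dynamics and the decreasing step-sizes covered in [2]?

## 7 Missing Proofs

We justify two remarks made in comparing our results with [6]. Neither is used in the proofs of Theorems 2–4.

**The Band in Section 3.** Suppose that $\mathbf{x}^*$ and $\mathbf{y}^*$ are distinct fully-mixed NE. By linearity of $\mathbf{u}$, every fully-mixed profile on the ray from $\mathbf{x}^*$ through $\mathbf{y}^*$ is a NE. Along this ray, $D(\mathbf{x}^*,\cdot)$ is continuous, starts at zero, and tends to infinity at the boundary. So every non-empty level set of $D(\mathbf{x}^*,\cdot)$ contains a NE, and hence so does the band used in [6].

**The Parameter $\theta$ for Two Players.** Let $\mathcal{G}$ be a zero-sum game in which Player 1 has payoff matrix $\mathbf{A}$. Let $\mathcal{G}^{ij}$ be the game with strategy $j$ of Player $i$ deleted, and let $\mathsf{val}$ denote the value to Player 1. Then
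$$\Gamma(\mathbf{x})=\max_j(\mathbf{A}\mathbf{x}_2)_j-\min_k(\mathbf{A}^{\mathsf T}\mathbf{x}_1)_k ,$$
and the two terms can be optimized separately. By the Minimax Theorem, the minimum of $\Gamma$ on the face $x_{1j}=0$ is $\mathsf{val}(\mathcal{G})-\mathsf{val}(\mathcal{G}^{1j})$. On the face $x_{2k}=0$, it is $\mathsf{val}(\mathcal{G}^{2k})-\mathsf{val}(\mathcal{G})$. The least of these numbers is $\theta$, and it is also the definition of $\theta(\mathcal{G})$ in [6].
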